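# SHARP TRADE-OFFS BETWEEN JACOBIAN AND FUNCTION EVALUATIONS FOR LEVENBERG-MARQUARDT METHODS WITH CORRECTION ON WEIGHTED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multi-step Levenberg-Marquardt (LM) methods spend function values to save Jacobians. We determine the rate of exchange for systems in which some equations carry a weight $\omega\ge1$. The unweighted Jacobian is assumed to be Lipschitz continuous, and to be bounded and of uniformly full row rank on a level set. The initial residual and the target accuracy are independent of $\omega$. Let $\mathrm{NJ}$ and $\mathrm{NF}$ count Jacobian and function evaluations.

The ratio test in the LM method with correction of Huang and Ma forces $\mathrm{NJ}^2\cdot\mathrm{NF}=\Omega(\omega^2)$ on Rosenbrock's system, for all LM parameters and any numbers of inner and correction steps. Suppose instead that the test is changed, while the inner steps of an iteration share one LM parameter and are each corrected at most once. Then a second example gives $\mathrm{NJ}\cdot\mathrm{NF}^2=\Omega(\omega^2)$ for every test that enforces Cauchy decrease, and $\mathrm{NJ}\cdot\mathrm{NF}=\Omega(\omega)$ for every rule that keeps the residuals uniformly bounded. All three bounds are matched by upper bounds on the whole class, the second through a new predicted reduction computed from correction steps.

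**Key words:** *nonlinear equations, Levenberg-Marquardt method, correction step, predicted reduction, evaluation complexity, lower bound*

**Mathematics Subject Classification:** *65H10, 65K05, 65Y20, 90C30*

## 1 Introduction

We study the cost of solving the system

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable with Jacobian $J$, and $m\le n$. Appending zero equations makes the system square without affecting any method below. All norms are 2-norms, and we write $F_k=F(x_k)$ and $J_k=J(x_k)$.

The Levenberg-Marquardt (LM) method is based on the step

$$d=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k. \tag{1.2}$$

For suitable $\lambda_k$ it converges quadratically under a local error bound [9, 17]. Since Jacobians are expensive, several authors have followed Shamanskii [14] in using each one more than once. Fan added a second step with the same matrix [5], and then any fixed number of such steps [6]; see also [7, 8]. Fan and Zeng [10] added the correction step $\lambda_k(J_k^TJ_k+\lambda_kI)^{-1}d$, which needs no new function value.

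Huang and Ma [11] combined these ideas. Their method takes an LM step and a corrected second step, with $\lambda_k$ formed from an average of recent residual norms. As in [5], the actual reduction is compared with the *sum* of the model reductions of the two steps. They measure the cost of a run by

$$\mathrm{NT}=\mathrm{NF}+n\,\mathrm{NJ}, \tag{1.3}$$

where $\mathrm{NF}$ and $\mathrm{NJ}$ are the numbers of function and Jacobian evaluations.

The usual justification for reusing a Jacobian is local. One weighs the order of convergence against the cost of an iteration, as Brent did [2]. Global complexity bounds for the LM method are given in [1, 16], and lower bounds for Gauss-Newton methods are studied in [18]. For minimization, Doikov, Chayti and Jaggi [4] improved a global cost bound by a factor $\sqrt n$ by reusing each Hessian $n$ times. Their gradients are always exact, whereas a multi-step LM method forms even the gradient with an old Jacobian.

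An LM method may spend most of its time in a narrow curved valley before the local theory applies [15]. Jarre [12] used such a valley to prove a lower bound for descent methods. For a valley of width $1/\omega$, Brooks [3] measured LM iteration counts growing like $\omega^{0.660}$, and gave a heuristic argument for $\omega^{1/2}$. The exponents $2/3$ and $1/2$ that we obtain for one-step methods are therefore anticipated in his work. The remedies proposed in [3, 13, 15] replace the LM step by a curved one. We know of no earlier lower bound that relates $\mathrm{NJ}$ to $\mathrm{NF}$ in such valleys.

This leaves the following question. How far can the cost (1.3) of the method of [11] be lowered by more inner steps, more corrections, another LM parameter, or another predicted reduction? We answer it for weighted systems $F=(G_1,\omega G_2)$ that satisfy Assumption 4.1, that is, $G'$ is Lipschitz continuous, is bounded and of uniformly full row rank on a level set, and $\|F_0\|$ is bounded independently of $\omega$. The target accuracy is fixed. Our results are as follows.

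- The summed predicted reduction forces $\mathrm{NJ}^2\cdot\mathrm{NF}\ge c\,\omega^2$ on Rosenbrock's system. This holds for all inner steps that do not pass the minimizer of the linear model along their own direction.
- Let the inner steps of an iteration share one LM parameter and be corrected at most once each. On a second example, every test that enforces Cauchy decrease gives $\mathrm{NJ}\cdot\mathrm{NF}^2\ge c\,\omega^2$. Every rule that keeps the residuals uniformly bounded gives $\mathrm{NJ}\cdot\mathrm{NF}\ge c\,\omega$.
- The three bounds are attained on the whole class. The second is attained by keeping the trial steps and using correction steps to compute the predicted reduction.

The table lists the resulting worst-case orders. Here $\ell$ is the number of inner steps, $n\ge3$, and $\ell$ and $n$ are at most a small constant times $\omega$.

| Acceptance rule | $\mathrm{NJ}$ with $\ell$ inner steps | Least $\mathrm{NT}$ |
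|---|---|---|
| Summed predicted reduction | $\omega^{2/3}\ell^{-1/3}$ | $n^{2/3}\omega^{2/3}$ |
| Best test with Cauchy decrease | $\omega^{2/3}\ell^{-2/3}$ | $n^{1/3}\omega^{2/3}$ |
| Best rule with bounded residuals | $\omega^{1/2}\ell^{-1/2}$ | $n^{1/2}\omega^{1/2}$ |

The method of [11] has $\ell=2$ and worst-case cost of order $n\omega^{2/3}$. On this class it can thus be improved by a factor of order exactly $n^{1/3}$ as long as its ratio test is kept. The lower bounds apply to the stated families of methods, not to all algorithms.

Section 2 describes the method and the two predicted reductions. Section 3 proves the first lower bound, and Section 4 proves the upper bounds. Section 5 gives the other two lower bounds and the consequences for $\mathrm{NT}$. Section 6 concludes.

## 2 Multi-step Levenberg-Marquardt Method with Correction

We first describe one iteration, at a point $x$ with a parameter $\lambda>0$. Write $F=F(x)$ and $J=J(x)$, and put

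$$R=\lambda(JJ^T+\lambda I)^{-1},\quad S=\lambda(J^TJ+\lambda I)^{-1},\quad Q_1=(J^TJ+\lambda I)^{-1}J^T,\quad Q_2=(I+S)Q_1 .$$

Then $-Q_1u$ is the LM step for a residual $u$, and $-Q_2u$ is that step plus its correction. For $q\in\{1,2\}$,

$$RJ=JS,\qquad JQ_q=I-R^q,\qquad Q_qJ=I-S^q. \tag{2.1}$$

Given $\ell\ge1$ and $q_0,\dots,q_{\ell-1}\in\{1,2\}$, the trial point $y_\ell$ is computed from $y_0=x$ by

$$u_j=F(y_j),\qquad d_j=-Q_{q_j}u_j,\qquad y_{j+1}=y_j+d_j. \tag{2.2}$$

The actual reduction is $Ared=\|F\|^2-\|u_\ell\|^2$. The summed predicted reduction is

$$Pred^{\rm sum}=\sum_{j=0}^{\ell-1}P_j,\qquad P_j=\|u_j\|^2-\|u_j+Jd_j\|^2. \tag{2.3}$$

It is used in [11] because the model reduction of the whole step is not guaranteed to be nonnegative. There is another way around this difficulty. We run the same inner iteration on the linear model,

$$\bar u_0=F,\qquad \bar d_j=-Q_{q_j}\bar u_j,\qquad \bar u_{j+1}=\bar u_j+J\bar d_j=R^{q_j}\bar u_j,$$

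and define

$$Pred^{\rm cor}=\|F\|^2-\|\bar u_\ell\|^2. \tag{2.4}$$

With $q=\sum_jq_j$, this is the model reduction of $-(I+S+\dots+S^{q-1})Q_1F$, the LM step followed by $q-1$ correction steps. It requires no further evaluation or factorization.

**Algorithm 2.1.** (Multi-step LM method with correction)

**Step 1** Choose $x_0$, $\varepsilon\ge0$, $\mu_0>\mu>0$, $0<p_0\le p_1\le p_2<1$, $\delta\in[1,2]$, integers $N\ge0$ and $\ell\ge1$, and $q_0,\dots,q_{\ell-1}\in\{1,2\}$. Choose one of (2.3) and (2.4) as $Pred$. Set $k=0$.

**Step 2** Stop if $\|F_k\|\le\varepsilon$ or $J_k^TF_k=0$. Otherwise set $\lambda_k=\ell\mu_k\Lambda_k$, where $\Lambda_k$ is any number with

$$\|F_k\|^\delta\le\Lambda_k\le\|F_{\max\{k-N,0\}}\|^\delta. \tag{2.5}$$

**Step 3** Compute $y_\ell$ by (2.2) at $(x_k,\lambda_k)$, and let $r_k=Ared_k/Pred_k$. If $r_k\ge p_0$, call the iteration successful and set $x_{k+1}=y_\ell$. Otherwise set $x_{k+1}=x_k$.

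**Step 4** Set $\mu_{k+1}=4\mu_k$ if $r_k<p_1$, $\mu_{k+1}=\max\{\mu,\mu_k/4\}$ if $r_k>p_2$, and $\mu_{k+1}=\mu_k$ otherwise. Increase $k$ by one and go to Step 2.

**Remark 2.2.** Apart from the stopping rule and a factor 2 in $\mu_k$, the method of [11] is the case $\ell=2$, $(q_0,q_1)=(1,2)$, $Pred=Pred^{\rm sum}$. Its weighted average $\Lambda_k$ satisfies (2.5).

**Lemma 2.3.** *Let $u\in\mathbb R^m$, $q\in\{1,2\}$, $d=-Q_qu$ and $P=\|u\|^2-\|u+Jd\|^2$. Then*

$$\lambda\|d\|^2\le P,\qquad \|J^T(u+Jd)\|\le\lambda\|d\|,\qquad P\ge u^T(I-R)u\ge\frac{\|J^Tu\|^2}{\|J\|^2+\lambda}.$$

*Proof.* We have $u+Jd=R^qu$ and $\lambda d=-J^T(R+\dots+R^q)u$. It suffices to consider a unit eigenvector $u$ of $JJ^T$, with eigenvalue $s^2$. Let $\rho=\lambda/(s^2+\lambda)$ and $\pi=\rho+\dots+\rho^q$. Then

$$P=(1-\rho^q)(1+\rho^q),\quad \lambda\|d\|^2=(1-\rho^q)\pi,\quad \lambda\|d\|=s\pi,\quad \|J^T(u+Jd)\|=s\rho^q .$$

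The claims follow from $\rho^q\le\pi\le1+\rho^q$ and $P\ge1-\rho=s^2/(s^2+\lambda)$. □

Both predicted reductions are at least $P_0$. Hence $\|F_k\|$ is nonincreasing, and every successful iteration gives the *Cauchy decrease*

$$\|F_k\|^2-\|F_{k+1}\|^2\ge p_0\,\frac{\|J_k^TF_k\|^2}{\|J_k\|^2+\lambda_k}. \tag{2.6}$$

The same is true for any predicted reduction that satisfies inequality (2.26) of [11], on which the global analysis there rests. The new choice (2.4) preserves global convergence.

**Theorem 2.4.** *Let $J$ be bounded and Lipschitz continuous on $\mathbb R^n$. Then* Algorithm 2.1 *with $Pred^{\rm cor}$ and $\varepsilon=0$ either stops or satisfies $\|J_k^TF_k\|\to0$.*

*Proof.* We may assume that $\inf_k\|F_k\|>0$. In this proof $C$ denotes constants independent of $k$. Consider an iteration with $\lambda\ge1$, and let $g=\|J^TF\|$. Since

$$\lambda\|d_j\|\le2\|J^Tu_j\|\le2g+C\sum_{i<j}\|d_i\|,$$

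we get $\sum_j\|d_j\|\le Cg/\lambda$. As $\|R\|\le1$,

$$\|u_\ell-\bar u_\ell\|\le\sum_j\|u_{j+1}-u_j-Jd_j\|\le Cg^2/\lambda^2 .$$

Both $g$ and $\|\bar u_\ell\|$ are bounded, so $|Ared-Pred^{\rm cor}|\le Cg^2/\lambda^2$. Lemma 2.3 now gives $|r_k-1|\le C/\lambda_k$. Therefore $\mu_k$ and $\lambda_k$ are bounded, and infinitely many iterations are successful. By (2.6), $\|J_k^TF_k\|\to0$ along these iterations. The other iterations do not move $x_k$. □

## 3 Lower Bound for the Summed Predicted Reduction

In this section the inner steps need not have the form (2.2). We keep the notation $u_j=F(y_j)$, $y_{j+1}=y_j+d_j$ and (2.3), and require only

$$(u_j+Jd_j)^TJd_j\le0,\qquad\text{or equivalently}\qquad \|Jd_j\|^2\le P_j. \tag{3.1}$$

This says that the model $\|u_j+\tau Jd_j\|^2$ is nonincreasing for $\tau\in[0,1]$. It holds whenever $Jd_j=-\Phi u_j$ with $0\preceq\Phi\preceq I$. Thus it covers LM steps with any parameter and any number of corrections, and both may change from one inner step to the next. It also holds when $d_j$ minimizes the model over a convex set containing the origin, such as a trust region or a Krylov subspace.

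In all lower bounds we discard the unsuccessful iterations and number the remaining iterates $x_0,\dots,x_K$. If iteration $k$ has $\ell_k$ inner steps, we put $V=\sum_{k<K}\ell_k$. Each such iteration is charged one Jacobian and $\ell_k$ function values, so $\mathrm{NJ}\ge K$ and $\mathrm{NF}\ge V$.

**Assumption 3.1.** There are a unit vector $w$, a matrix $A$ and a number $\omega>0$ such that

$$w^T\big(F(z)-F(x)-J(x)(z-x)\big)\ge\omega\|A(z-x)\|^2$$

whenever $\|F(x)\|\le\|F_0\|$ and $\|F(z)\|\le\|F_0\|$.

**Theorem 3.2.** *Let* Assumption 3.1 *hold, with $F_0\ne0$, and let $p_0\in(0,1)$. Suppose that all inner steps satisfy* (3.1) *and that $Ared_k\ge p_0Pred_k^{\rm sum}$ for all $k<K$. Then*

$$K^2V\ge\frac{p_0\,\omega^2\,\|A(x_K-x_0)\|^4}{9\|F_0\|^2}. \tag{3.2}$$

*Proof.* Let $K\ge1$, and let $d_{k,j}$ and $P_{k,j}$ belong to iteration $k$. Adding the acceptance inequalities gives $\sum_{k,j}P_{k,j}\le\|F_0\|^2/p_0$. By (3.1) and the Cauchy-Schwarz inequality,

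$$\sum_k\|J_k(x_{k+1}-x_k)\|\le\sum_{k,j}\|J_kd_{k,j}\|\le\sum_{k,j}P_{k,j}^{1/2}\le\|F_0\|\sqrt{V/p_0}.$$

Now apply Assumption 3.1 to each pair $x_k,x_{k+1}$ and add. The terms $w^T(F_{k+1}-F_k)$ telescope, so

$$\omega\sum_k\|A(x_{k+1}-x_k)\|^2\le2\|F_0\|+\|F_0\|\sqrt{V/p_0}\le3\|F_0\|\sqrt{V/p_0}.$$

The left side is at least $\omega\|A(x_K-x_0)\|^2/K$. Squaring gives (3.2). □

We apply this to Rosenbrock's system with weight $\omega\ge1$,

$$F(\xi,\zeta)=\big(1-\xi,\ \omega(\xi^2-\zeta)\big),\qquad x_0=(-1,1). \tag{3.3}$$

**Corollary 3.3.** *If a method as in* Theorem 3.2 *reaches $\|F_K\|\le1$ on* (3.3), *then*

$$\mathrm{NJ}^2\cdot\mathrm{NF}\ge K^2V\ge p_0\,\omega^2/36 .$$

*In particular, the method of* [11] *needs at least $(p_0/72)^{1/3}\omega^{2/3}$ Jacobians, however its LM parameters are chosen.*

*Proof.* Assumption 3.1 holds with equality for $w=(0,1)^T$ and $A=(1,0)$. We have $\|F_0\|=2$, and $\|F_K\|\le1$ implies $\xi_K\ge0$. For the method of [11], $V=2K$. □

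**Remark 3.4.** The obstacle lies in the test. On (3.3), two inner steps with $\lambda=0$ lead from $(-1,1)$ through $(1,-3)$ to the root $(1,1)$. Yet

$$Ared/Pred^{\rm sum}=1/(1+4\omega^2).$$

With the value $p_0=10^{-4}$ used in [11], the exact root is rejected once $\omega\ge50$. This cannot happen with (2.4), because $Pred^{\rm cor}\le\|F\|^2$.

Corollary 3.3 is unchanged if $\xi^2$ is continued by its tangent lines outside $[-3,3]$. The system then satisfies all the assumptions of [11], including global Lipschitz continuity.

## 4 Evaluation Complexity of Algorithm 2.1

We now prove upper bounds for the following class of systems.

**Assumption 4.1.** We have $F=DG$, where $D=\operatorname{diag}(I_{m_1},\omega I_{m_2})$ and $\omega\ge1$. There are constants $L,\sigma>0$ and $B\ge1$ with the following properties.

(1) $G'$ is Lipschitz continuous on $\mathbb R^n$ with constant $L$, and $\|F_0\|\le B$.

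(2) If $\|F(x)\|\le2B$, then $\|G'(x)\|\le L$ and $\|G'(x)^Tu\|\ge\sigma\|u\|$ for all $u\in\mathbb R^m$.

System (3.3) satisfies this with constants independent of $\omega$, since $\det G'=1$ and $\xi$ is bounded on the level set.

In this section $c$ and $C$ denote positive constants that depend only on $L,\sigma,B,\mu_0,p_0,p_1$ and $N$. They do not depend on $\omega$, $\ell$, $n$, $\varepsilon$ or the $q_j$.

### 4.1 Properties of the inner steps

Fix $x$ with $t=\|F(x)\|\le2B$. Then $JJ^T\succeq\sigma^2I$. Moreover, every singular value $s$ of $J$ satisfies

$$s\le L\qquad\text{or}\qquad s\ge\sigma\omega. \tag{4.1}$$

Indeed, the last $m_2$ rows of $J$ have $m_2$ singular values of at least $\sigma\omega$, and the other rows form a matrix of norm at most $L$.

Let $e_j=G(y_{j+1})-G(y_j)-G'(x)d_j$ and $b_j=G'(x)^+e_j$, where $+$ denotes the pseudoinverse. Then $Jb_j=De_j$, and

$$u_{j+1}=R^{q_j}u_j+Jb_j,\qquad \sigma\|b_j\|\le\|e_j\|\le L\|d_j\|\sum_{i\le j}\|d_i\|. \tag{4.2}$$

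For $i<j$ put $n_{ij}=q_{i+1}+\dots+q_{j-1}\ge j-1-i$. From (2.1) and (4.2),

$$u_j-\bar u_j=\sum_{i<j}R^{n_{ij}}Jb_i,\qquad d_j-\bar d_j=-\sum_{i<j}(I-S^{q_j})S^{n_{ij}}b_i. \tag{4.3}$$

We abbreviate

$$\bar P=Pred^{\rm cor}\le t^2,\qquad \varrho=\sum_{j<\ell}\|d_j\|,\qquad \theta=\frac{2Lt}{\sigma}\sqrt{\frac{\ell}{\lambda}} .$$

Lemma 2.3 gives $\lambda\sum_j\|\bar d_j\|^2\le\bar P$.

**Lemma 4.2.** *Let* Assumption 4.1 *hold. There is $C_0\ge1$, depending only on $L,\sigma,B$, such that the following statements hold for $t\le2B$ and $\lambda\ge C_0\ell$.*

(1) *We have $\lambda\sum_j\|d_j\|^2\le4\bar P$, $\ \varrho\le2t\sqrt{\ell/\lambda}$ and $\|b_j\|\le\theta\|d_j\|$.*

(2) *If also $\lambda\le\sigma^2\omega^2$, then*

$$\varrho\le4t\Big(\frac{L\ell}{\lambda}+\frac1{\sigma\omega}\Big),\qquad \|d_{\ell-1}\|\le2t\Big(\frac{2L}{\lambda}+\frac1{\sigma\omega}\Big),\qquad \|d_{\ell-1}\|^2\le\frac{16\bar P}{\ell\lambda}.$$

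*Proof.* Choose $C_0\ge\max\{1,L^2\}$ so large that $\theta\le1/24$.

(1) On an eigenvector of $S$ with eigenvalue $\rho$, the coefficient $(1-\rho^{q_j})\rho^{n_{ij}}$ in (4.3) lies between $0$ and $2(1-\rho)\rho^{j-1-i}$. This convolution kernel has sum at most 2. Applying Young's inequality to each eigencomponent gives, for $h<\ell$,

$$\Big(\sum_{j\le h}\|d_j\|^2\Big)^{1/2}\le\sqrt{\bar P/\lambda}+2\Big(\sum_{i<h}\|b_i\|^2\Big)^{1/2}. \tag{4.4}$$

Suppose that $\sum_{i<h}\|d_i\|^2\le4\bar P/\lambda$, which is true for $h=0$. Then $\sum_{i<h}\|d_i\|\le2t\sqrt{\ell/\lambda}$, so (4.2) gives $\|b_i\|\le\theta\|d_i\|$ for $i<h$. The right side of (4.4) is therefore at most $(1+4\theta)\sqrt{\bar P/\lambda}\le2\sqrt{\bar P/\lambda}$. Induction proves (1).

(2) By (4.1), each eigenvalue $\rho$ of $S$ satisfies either $1-\rho\le L^2/\lambda\le1/\ell$ or $\rho\le1/2$. Hence (4.3) yields

$$\|d_j\|\le\|\bar d_j\|+2\theta\sum_{i<j}a_{ji}\|d_i\|,\qquad a_{ji}=2^{-(j-1-i)}+\frac1\ell .$$

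The row and column sums of $(a_{ji})_{i<j<\ell}$ are at most 3. Also,

$$\sum_{i<j}a_{ji}\sqrt{\frac{j+1}{i+1}}\le\sum_{h\ge1}2^{1-h}\sqrt{h+1}+2\le6 .$$

Since $12\theta\le1/2$, each of the three quantities

$$\sum_j\|d_j\|,\qquad \max_j\|d_j\|,\qquad \max_j\sqrt{j+1}\,\|d_j\|$$

is at most twice the same quantity formed with $\bar d_j$.

The two cases of (4.1) give

$$\|\bar d_j\|\le t\,\|Q_{q_j}R^j\|\le t\Big(\frac{2L}{\lambda}+\frac{2^{-j}}{\sigma\omega}\Big),$$

which proves the first two estimates. For $i\le j$ we have $\|\bar d_j\|\le2\|Q_1\bar u_j\|\le2\|Q_1\bar u_i\|\le2\|\bar d_i\|$. Thus $(j+1)\|\bar d_j\|^2\le4\bar P/\lambda$, which proves the third. □

### 4.2 Estimates of the reductions

The two versions of Algorithm 2.1 differ through the quantity

$$T=\begin{cases}\omega^{2/3}\ell^{-1/3},&\text{if }Pred=Pred^{\rm sum},\\ \omega^{2/3}\ell^{-2/3},&\text{if }Pred=Pred^{\rm cor}.\end{cases} \tag{4.5}$$

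The next proof shows why. The ratio based on (2.3) is charged for the weighted linearization error of every inner step. With (2.4), only the last of these errors enters with the full weight $\omega$.

**Lemma 4.3.** *Let* Assumption 4.1 *hold. There is a constant $C_1\ge C_0$ such that $Ared\ge p_1Pred$ whenever $t\le B$ and $\lambda\ge C_1\ell(1+Tt^{2/3})$.*

*Proof.* Lemma 4.2 applies and gives $L\varrho/\sigma\le\theta\le C/\sqrt{C_1}$. Here and in the rest of the proof, $C$ does not depend on $C_1$.

Case 1: $Pred=Pred^{\rm sum}$. By (4.2) and Lemma 2.3,

$$Pred-Ared=\sum_j\Big(2(u_j+Jd_j)^TJb_j+\|De_j\|^2\Big)\le\Big(2\theta+\frac{L^2\omega^2\varrho^2}{\lambda}\Big)Pred .$$

If $\lambda>\sigma^2\omega^2$, the fraction is at most $\theta^2$. Otherwise Lemma 4.2(2) bounds it by

$$C\Big(\frac{\omega^2\ell^2t^2}{\lambda^3}+\frac{t^2}{\lambda}\Big)\le\frac C{C_1},$$

because $\lambda^3\ge C_1^3\ell^2\omega^2t^2$ and $\lambda\ge C_1$.

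Case 2: $Pred=\bar P$. By (4.3),

$$u_\ell=\bar u_\ell+z+De_{\ell-1},\qquad z=\sum_{i<\ell-1}R^{n_{i\ell}}Jb_i . \tag{4.6}$$

For a singular value $s>0$ and $\rho=\lambda/(s^2+\lambda)$ we have $s^2\sum_{h\ge1}\rho^{2h}=\lambda\rho/(1+\rho)\le\lambda$. The Cauchy-Schwarz inequality in each singular component therefore gives

$$\|z\|^2\le\lambda\sum_i\|b_i\|^2\le4\theta^2\bar P .$$

By Lemma 2.3, $\|J^TR^{n_{i\ell}}\bar u_\ell\|\le\|J^T\bar u_{i+1}\|\le\lambda\|\bar d_i\|$. Hence

$$|\bar u_\ell^T(u_\ell-\bar u_\ell)|\le\theta\lambda\sum_i\|\bar d_i\|\|d_i\|\le2\theta\bar P .$$

Combining these estimates,

$$\bar P-Ared=\|u_\ell\|^2-\|\bar u_\ell\|^2\le(4\theta+8\theta^2)\bar P+2L^2\omega^2\varrho^2\|d_{\ell-1}\|^2 .$$

If $\lambda>\sigma^2\omega^2$, Lemma 4.2(1) bounds the last term by $8\theta^2\bar P$. Otherwise Lemma 4.2(2) bounds it by

$$C\Big(\frac{\omega^2\ell t^2}{\lambda^3}+\frac{t^2}{\ell\lambda}\Big)\bar P\le\frac{C}{C_1}\bar P,$$

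because now $\lambda^3\ge C_1^3\ell\omega^2t^2$.

In both cases $Pred-Ared\le(1-p_1)Pred$ if $C_1$ is large enough. □

**Lemma 4.4.** *Let* Assumption 4.1 *hold, and let $t\le B$ and $\lambda>0$. If $Ared\ge p_0Pred$, then*

$$Ared\ge c\,\frac{\ell\,t^2}{\ell+\lambda}.$$

*Proof.* It suffices to bound $Pred$ from below. Since $\|R\|\le(1+\sigma^2/\lambda)^{-1}$, Bernoulli's inequality gives $\bar P\ge\ell\sigma^2t^2/(\ell\sigma^2+\lambda)$. This settles the choice (2.4).

Now let $Pred=Pred^{\rm sum}$, so that $Pred\le B^2/p_0$. Put $h=\min\{\ell,\lceil\lambda\rceil\}$ and let $j<h$. Then $j\le\lambda$, and Lemma 2.3 gives

$$\sum_{i<j}\|d_i\|\le\sqrt{j\,Pred/\lambda}\le B/\sqrt{p_0}.$$

By (4.2), $\|b_i\|\le C\|d_i\|$ for $i<j$. Consequently

$$\|u_{i+1}\|^2\ge\|u_i\|^2-P_i-2\lambda\|d_i\|\|b_i\|\ge\|u_i\|^2-C'P_i$$

for a constant $C'$. Thus $\|u_j\|^2\ge t^2-C'Pred$ for all $j<h$.

If $C'Pred\ge t^2/2$, we are done. Otherwise Lemma 2.3 gives

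$$Pred\ge\sum_{j<h}P_j\ge\frac{h\sigma^2t^2}{2(\sigma^2+\lambda)}.$$

The claim follows from $h/(1+\lambda)\ge\ell/(2(\ell+\lambda))$. □

### 4.3 Number of iterations

**Theorem 4.5.** *Let* Assumption 4.1 *hold, let $\varepsilon\in(0,1]$, and let $T$ be given by* (4.5). *Then* Algorithm 2.1 *reaches $\|F_k\|\le\varepsilon$ within $C(T+\log(2/\varepsilon))$ iterations, unsuccessful ones included.*

*Proof.* By Assumption 4.1, $J_k^TF_k\ne0$ as long as $F_k\ne0$. Put $t_k=\|F_k\|$ and $\phi(t)=C_1(1+Tt^{2/3})$. By Lemma 4.3 and (2.5), $\mu_k$ can increase only when $\mu_k<\phi(t_k)/t_k^\delta$. The right side is nondecreasing in $k$, since $\delta>2/3$. By induction,

$$\mu_k\le\max\{\mu_0,\,4\phi(t_k)/t_k^\delta\}\le C\phi(t_k)/t_k^\delta. \tag{4.7}$$

Let phase $i\ge0$ consist of the iterations with $2^{-i-1}B<t_k\le2^{-i}B$. There are at most $1+\log_2(B/\varepsilon)$ phases. After the first $N$ iterations of a phase, (2.5) gives $\Lambda_k\le4t_k^\delta$, and so $\lambda_k\le C\ell\phi(t_k)$. By Lemma 4.4, each later successful iteration of phase $i$ lowers $t_k^2$ by at least

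$$\frac{c\,(2^{-i}B)^2}{1+T2^{-2i/3}} .$$

The total decrease in this phase is at most $(2^{-i}B)^2$. The phase therefore has at most $N+C(1+T2^{-2i/3})$ successful iterations. Summing over $i$ gives at most $C(T+\log(2/\varepsilon))$ successful iterations.

An unsuccessful iteration multiplies $\mu_k$ by 4, and a successful one divides it by at most 4. By (4.7), $\mu_k\le C(1+T)/\varepsilon^2$ throughout the run. Hence the number of unsuccessful iterations exceeds the number of successful ones by at most $C(T+\log(2/\varepsilon))$. □

Each iteration uses at most one new Jacobian and $\ell$ function values. For fixed $\varepsilon$ we obtain

$$\begin{aligned}\mathrm{NJ}^2\cdot\mathrm{NF}&=O(\omega^2)&&\text{with }Pred^{\rm sum},\text{ for all }1\le\ell\le\omega^2,\\ \mathrm{NJ}\cdot\mathrm{NF}^2&=O(\omega^2)&&\text{with }Pred^{\rm cor},\text{ for all }1\le\ell\le\omega .\end{aligned} \tag{4.8}$$

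So Corollary 3.3 is sharp over the whole range from $\mathrm{NJ}$ of order $\omega^{2/3}$ down to bounded $\mathrm{NJ}$.

If the residual may increase by a bounded factor, fewer evaluations suffice. The next result uses a fixed parameter that depends on the problem constants. Its purpose is to show that Theorem 5.1(1) below is sharp.

**Theorem 4.6.** *Let* Assumption 4.1 *hold. There is $C_2$, depending only on $L,\sigma,B$, with the following property. Let $1\le\ell\le\omega/C_2^2$, take $\lambda=C_2\sqrt{\ell\omega}$ in* (2.2), *and accept every trial point. Then*

$$\|F_k\|\le2B\exp\big(-ck\sqrt{\ell/\omega}\,\big)\qquad\text{for all }k\ge0.$$

*In particular, any fixed accuracy is reached with $\mathrm{NJ}\cdot\mathrm{NF}=O(\omega)$.*

*Proof.* In this proof $C,C',C''$ do not depend on $C_2$. We have $C_2^2\ell\le\lambda\le\omega$. For large $C_2$, both parts of Lemma 4.2 apply whenever $t\le2B$. Put $h=\ell/\lambda\le C_2^{-2}$. By (4.2),

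$$\sum_j\|e_j\|\le L\varrho^2\le Ct^2h^2,\qquad \|e_{\ell-1}\|\le Ct^2\ell/\lambda^2. \tag{4.9}$$

By (4.1), $\|RJ\|\le\max\{L,1/\sigma\}$, and so $\|RD\|=\|RJG'(x)^+\|\le C$. For large $C_2$ we also have $\|R^\ell\|\le(1+\sigma^2h)^{-1}\le1-\sigma^2h/2$.

Let $e^{(k+1)}$ be the vector $e_{\ell-1}$ of iteration $k$, and let $e^{(0)}=0$. Put $t_k=\|F_k\|$ and $a_k=\|F_k-De^{(k)}\|$. If $t_k\le2B$, then (4.6) and (4.9) give

$$a_{k+1}\le(1-\sigma^2h/2)\,a_k+C\|e^{(k)}\|+Ct_k^2h^2. \tag{4.10}$$

Let $\tau_k=B(1-\sigma^2h/4)^k$, and let $C'$ be $8B$ times the constant in (4.9). We show by induction that

$$a_k\le\tau_k,\qquad \|e^{(k)}\|\le C'\tau_k\ell/\lambda^2 .$$

This is true for $k=0$. If it holds for $k$ and $C_2^2\ge C'$, then $t_k\le a_k+\omega\|e^{(k)}\|\le2\tau_k$. Since $\tau_{k+1}\ge\tau_k/2$, the second inequality for $k+1$ follows from (4.9). Since $\ell/\lambda^2\le h^2$, (4.10) gives

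$$a_{k+1}\le(1-\sigma^2h/2+C''h^2)\tau_k\le\tau_{k+1}$$

for large $C_2$. Thus $t_k\le2\tau_k$ for all $k$. Finally, $h=\sqrt{\ell/\omega}/C_2$. □

## 5 Lower Bounds for Other Acceptance Rules

We now show that, for the steps (2.2), no test with Cauchy decrease has a better worst-case order than the test based on $Pred^{\rm cor}$.

### 5.1 A system that needs a new Jacobian to reach a root

By Remark 3.4, system (3.3) cannot serve here, because a single Jacobian leads to its root. We add a third variable on which the Jacobian carries no information in the first part of the valley.

Let $\psi(s)=s^2/2$ for $|s|\le1$, and $\psi(s)=|s|-1/2$ otherwise. For $x=(\xi,\zeta,\eta)$ and $\omega\ge1$, define $F=(f,v)$ by

$$f=\frac74+\frac{\eta-\xi+\psi(1-\xi-\eta)}2,\qquad v=\omega\big(\psi(\xi)-\zeta\big),\qquad x_0=\Big(-\frac12,\frac18,0\Big). \tag{5.1}$$

Then $\|F_0\|=5/2$, and $(2,3/2,\eta)$ is a root for every $\eta\le-2$. The unweighted Jacobian is Lipschitz continuous and has the form

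$$G'=\begin{pmatrix}-a&0&1-a\\ b&-1&0\end{pmatrix},\qquad a\in[0,1],\quad b\in[-1,1].$$

These matrices form a compact set and all have rank 2. So Assumption 4.1 holds for every $B\ge5/2$, with absolute constants $L$ and $\sigma$.

On the plane $\eta=0$, the function $f$ is nonincreasing in $\xi$ and satisfies $f\ge1$. If in addition $\xi\le0$, then $f=2-\xi$ and $a=1$.

**Theorem 5.1.** *Let $x_0,\dots,x_K$ be generated on* (5.1) *by iterations of the form* (2.2). *The parameter $\lambda_k>0$, the number $\ell_k$ and the $q_j\in\{1,2\}$ may be chosen arbitrarily in each iteration. Suppose that $\|F_K\|\le2$.*

(1) *If $\|F_k\|\le M$ for all $k$, then $KV\ge c\,\omega$, where $c>0$ depends only on $M$.*

(2) *If every iteration satisfies* (2.6), *then $KV^2\ge c\,\omega^2$, where $c>0$ depends only on $p_0$.*

*Proof.* We may assume $M\ge3$, and in (2) we take $M=3$. Lemma 4.2 is used with $B=M$. Put $\gamma=1/(16M)$. Let $\gamma'\in(0,\gamma/C_0]$ be a sufficiently small constant; the constants $C$ below do not depend on it. If $V>\gamma'\omega$, both claims hold because $K\ge1$. So assume that

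$$V\le\gamma'\omega .$$

In particular $\omega\ge1/\gamma'$, so we may assume $\omega\ge\max\{16M,\sigma^{-2}\}$.

All inner steps lie in the range of $J_k^T$. Hence they keep $\eta=0$ if $\xi_k<0$ and $\eta_k=0$. Since $f>2$ at such points, some iterate has $\xi_k\ge0$. By truncating the sequence, we may assume that $x_K$ is the first one.

We estimate the progress $\xi_{k+1}-\xi_k$ of an iteration that starts at $\xi=\xi_k\in[-1,0)$. We omit the index $k$ where possible.

Case 1: $\lambda>\gamma\omega$. Then $\lambda\ge C_0\ell$. We use Lemma 4.2(2) if $\lambda\le\sigma^2\omega^2$, and Lemma 4.2(1) otherwise. Either way,

$$\|x_{k+1}-x_k\|\le C\ell_k/\omega. \tag{5.2}$$

Case 2: $\lambda\le\gamma\omega$. With $g=1+\xi^2$ and $\Delta=\omega^2(1+\lambda g)+\lambda(1+\lambda)$, we have

$$J=\begin{pmatrix}-1&0&0\\ \omega\xi&-\omega&0\end{pmatrix},\qquad R=\frac\lambda\Delta\begin{pmatrix}\omega^2g+\lambda&\omega\xi\\ \omega\xi&1+\lambda\end{pmatrix}.$$

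Thus $1-R_{11}=(\omega^2+\lambda)/\Delta$, $\ -1/\omega\le R_{12}\le0$ and $R_{22}\le\lambda/\omega^2$. Moreover $0\preceq R^2\preceq R$ and $(R^2)_{12}=R_{12}\operatorname{tr}R$. So both $W=R$ and $W=R^2$ satisfy

$$1-W_{11}\ge\frac1{2(1+\lambda)},\qquad -\frac2\omega\le W_{12}\le0,\qquad 0\le W_{22}\le\frac1\omega. \tag{5.3}$$

Let $H_j$ be the first coordinate of $y_j-x$, and put $\chi(H)=\psi(\xi+H)-\psi(\xi)-\xi H$. Then $\chi'(H)\ge\min\{H,1\}$ for $H\ge0$. With $W=R^{q_j}$, the identity $Jd_j=(W-I)u_j$ gives

$$\begin{aligned}H_{j+1}-H_j&=(1-W_{11})f(y_j)-W_{12}\,v(y_j),\\ v(y_{j+1})&=W_{12}f(y_j)+W_{22}\,v(y_j)+\omega\big(\chi(H_{j+1})-\chi(H_j)\big).\end{aligned}$$

Put $\alpha=1/(4(1+\lambda))$. Since $1+\lambda\le\omega/(8M)$, we have $2M/\omega\le\alpha$. Suppose that $H_j\ge0$ and $v(y_j)\ge-M$, which is true for $j=0$. Then $1\le f(y_j)\le M$, and (5.3) yields

$$H_{j+1}-H_j\ge\alpha,\qquad v(y_{j+1})\ge-\frac{3M}\omega+\omega\big(\chi(H_{j+1})-\chi(H_j)\big)\ge-M .$$

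By induction these inequalities hold for all $j<\ell$. In particular $H_{\ell-1}\ge(\ell-1)\alpha$, and

$$\chi(H_\ell)-\chi(H_{\ell-1})\ge\int_{(\ell-1)\alpha}^{\ell\alpha}\min\{s,1\}\,ds\ge\frac\alpha4\min\{\ell\alpha,1\}.$$

Let $\beta=\ell\alpha$ and $\nu_k=|v(x_{k+1})|+3M/\omega\le2M$. We have shown that

$$\beta\min\{\beta,1\}\le4\ell\nu_k/\omega\le8M\gamma' .$$

For small $\gamma'$ this forces $\beta<1$ and $\beta^2\le4\ell\nu_k/\omega$. It also forces $\lambda\ge C_0\ell$, because $1+\lambda=\ell/(4\beta)$. Lemma 4.2(2) now gives $H_\ell\le C\ell/\lambda\le C\beta$. Therefore

$$0<\xi_{k+1}-\xi_k\le C\sqrt{\ell_k\nu_k/\omega}. \tag{5.4}$$

We combine the two cases. By (5.2), the iterations of Case 1 move the iterate by at most $CV/\omega\le1/4$ in total, if $\gamma'$ is small. Those of Case 2 increase $\xi$. By induction $\xi_k\ge-3/4$ for all $k$, so the estimates above apply to every iteration.

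Let $\mathcal I$ be the set of iterations in Case 2. Since $\xi_K-\xi_0\ge1/2$, they increase $\xi$ by at least $1/4$ in total. By (5.4) and the Cauchy-Schwarz inequality,

$$V\sum_{k\in\mathcal I}\nu_k\ge c\,\omega. \tag{5.5}$$

As $\nu_k\le2M$, this proves (1).

For (2), write $v_k=v(x_k)$. The second component of $J_k^TF_k$ is $-\omega v_k$. For $k\in\mathcal I$ we have $\|J_k\|^2+\lambda_k\le4\omega^2$, so (2.6) gives

$$v_k^2\le4Ared_k/p_0,\qquad k\in\mathcal I .$$

For the other iterations, (5.2) gives

$$|v_{k+1}^2-v_k^2|\le Ared_k+|f(x_{k+1})^2-f(x_k)^2|\le Ared_k+C\ell_k/\omega,\qquad k\notin\mathcal I .$$

If $k<k'$ are consecutive elements of $\mathcal I$, then

$$v_{k+1}^2\le v_{k'}^2+\sum_{k<i<k'}|v_{i+1}^2-v_i^2| .$$

For the last element $k$ of $\mathcal I$ we use $v_{k+1}^2\le M^2$. Since $\sum_kAred_k\le\|F_0\|^2$ and $K\le V\le\omega$, summation gives $\sum_{k\in\mathcal I}\nu_k^2\le C$. Hence $\sum_{k\in\mathcal I}\nu_k\le C\sqrt K$, and (5.5) proves (2). □

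### 5.2 Total cost

Both examples extend to any dimension $n\ge3$. For each additional variable we add the unweighted equation that sets it to zero, and we start it at zero. Assumption 3.1 still holds for the extension of (3.3), and the steps (2.2) never move the new variables.

**Corollary 5.2.** *Fix $\varepsilon\in(0,1]$, the constants of the acceptance and update rules, and $L,\sigma,B$ for which the extended examples satisfy* Assumption 4.1. *Let $3\le n\le\omega/C_2^2$. Consider the worst-case cost $\mathrm{NT}$ of reaching $\|F\|\le\varepsilon$, over all systems in $n$ variables that satisfy* Assumption 4.1 *with weight $\omega$.*

(1) *For the method of* [11] *it is $\Theta(n\,\omega^{2/3})$.*

(2) *Its least value over methods with steps satisfying* (3.1) *and the test $Ared\ge p_0Pred^{\rm sum}$ is $\Theta(n^{2/3}\omega^{2/3})$.*

(3) *Its least value over methods with steps* (2.2) *and the decrease* (2.6) *is $\Theta(n^{1/3}\omega^{2/3})$.*

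(4) *Its least value over methods with steps* (2.2) *and $\|F_k\|\le2B$ for all $k$ is $\Theta(n^{1/2}\omega^{1/2})$.*

*Proof.* Statement (1) follows from Corollary 3.3, Remark 2.2 and Theorem 4.5. For every $a\in[0,1]$ we have $\mathrm{NT}\ge(nK)^aV^{1-a}$. The lower bounds in (2), (3) and (4) follow by taking $a=2/3$, $1/3$ and $1/2$, and using Corollary 3.3, Theorem 5.1(2) and Theorem 5.1(1), respectively. The upper bounds follow from Theorems 4.5 and 4.6 with $\ell=n$. □

For a fixed number $\ell$ of inner steps we have $V=\ell K$. The same theorems then give the middle column of the table in Section 1.

## 6 Conclusions

For weighted systems satisfying Assumption 4.1 and a fixed accuracy, the acceptance rule determines how many Jacobians a multi-step LM method can save. In the ranges of $\ell$ given in (4.8), taking $\ell$ inner steps saves a worst-case factor of order $\ell^{1/3}$ under the summed predicted reduction. Neither correction steps nor a nonmonotone LM parameter can improve this order. Using correction steps in the predicted reduction raises the saving to $\ell^{2/3}$, which is optimal for the steps (2.2) among all tests with Cauchy decrease.

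The bounds of Section 5 do not cover methods that change the LM parameter within an iteration or take curved steps. The constants have not been optimized, and the new predicted reduction has not been tested numerically.
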